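# The Tractability Frontier of Preferred Subset Repairs under Positive Walk Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning about the preferred subset repairs of a data-graph is intractable for some fixed positive GXPath constraints. We determine for which ones, among all *walk constraints*: positive constraints in which path intersection occurs only inside node tests. We prove that the number of repairs is polynomially bounded if and only if, in every consistent graph, all required walks can be routed through a bounded number of nodes, called hubs. In that case repair checking, repair computing and consistent query answering (CQA) are in polynomial time for all six preference criteria studied for data-graphs. Otherwise Boolean CQA is coW[1]-hard for all six, and checking and computing repairs are hard for the four criteria based on counting. These lower bounds use edge labels that the constraints do not see, and a suitable fixed query, weight function and label order. Finally, we show that the hub condition is undecidable, and that our lower bounds cannot be improved to NP- or coNP-hardness unless SAT is in quasi-polynomial time for infinitely many input lengths.

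## 1 Introduction

Graph databases assembled from several sources often violate their integrity constraints. A standard response is to consider their *subset repairs*, the maximal consistent subgraphs, and to accept only the query answers on which all repairs agree. This is *consistent query answering*, or CQA (Arenas, Bertossi, and Chomicki 1999). When some facts are more trustworthy than others, attention is restricted to the repairs that are best under a preference criterion.

Barceló and Fontaine (2017) studied CQA under regular path constraints. Abriola et al. (2023) considered graphs with data values and constraints written in GXPath (Libkin, Martens, and Vrgoč 2016). Pardal et al. (2024) added six preference criteria and obtained tight worst-case bounds for four fragments of the language. Positive node constraints are tractable, whereas for certain fixed positive path constraints CQA is complete for $\Delta_2^p[\log n]$, $\Delta_2^p$ or $\Pi_2^p$, depending on the criterion. Their only tractable fragment always has a single repair, so preferences play no role in it. They leave open the search for finer tractable cases.

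A full answer should classify each set of constraints individually. Such dichotomies are known for functional dependencies (Fagin, Kimelfeld, and Kolaitis 2015; Livshits, Kimelfeld, and Roy 2020) and, under bag semantics, for destroying all matches of a regular path query (Bodirsky, Semanišinová, and Lutz 2024). In those settings a subset of a consistent database is consistent. Positive path constraints lack this property, since deleting a node may destroy a walk needed by two others. Related subgraph problems have been studied for particular notions of connectivity, such as temporal connectivity (Casteigts, Komusiewicz, and Morawietz 2026) and color-avoiding connectivity (Fekete, Molontay, and Varga 2026). We know of no earlier classification, even for one regular expression imposed on all pairs of nodes.

We give a classification for all sets of *walk constraints*. These include two-way regular path queries, nested regular expressions, data comparisons, and every positive constraint used in the lower bounds of Pardal et al. A set $R$ has *bounded hubs* if each of its models has a bounded set of nodes through which all required walks can be routed. We prove the following.

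1. $R$ has bounded hubs exactly when it admits only polynomially many repairs, and exactly when these can be listed in polynomial time. Equivalently, $R$ reduces to positive node constraints once a fixed number of nodes have been named. This result is unconditional.
2. Assume $\mathrm{FPT}\neq\mathrm{W[1]}$ and an unlimited supply of labels that $R$ does not see. Then bounded hubs is the exact condition for all Boolean queries to have tractable CQA, under each of the six criteria. For the four counting criteria it is also the exact condition for tractable repair checking and computing. Hardness for weights and multisets refers to a suitable fixed weight function and order.
3. The condition is undecidable, and some constraints on the hard side are unlikely to give NP-hard problems.

The main step is Lemma 8. From a model that needs many hubs, it builds another model with many pairs of nodes whose walks have bounded overlap. The reduction that follows is in the style of Grohe's (2007) classification of homomorphism problems. Our algorithm combines the deletion procedure of Abriola et al. with labels resembling the 2-hop labels of Cohen et al. (2003).

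Section 2 defines the setting and the hub condition. Section 3 treats repairs, Section 4 treats CQA, and Section 5 establishes the limits of the classification. Section 6 lists open questions.

## 2 Preliminaries

Fix countable, disjoint sets $\Sigma_e$ of edge labels and $\Sigma_n$ of data values. A *data-graph* $G$ consists of a finite set $V_G$ of nodes, a finite set of edges $(u,a,v)$ with $a\in\Sigma_e$, and a data value for each node. Its nodes and edges are its *facts*, and $|G|$ is their number. We write $H\subseteq G$ for subgraphs, $G[S]$ for the subgraph induced by $S$, and $[n]$ for $\{1,\dots,n\}$.

GXPath has path expressions $\alpha$ and node expressions $\varphi$:
$$\alpha::=\varepsilon\mid\_\mid a\mid a^-\mid[\varphi]\mid\alpha\cdot\alpha\mid\alpha\cup\alpha\mid\alpha\cap\alpha\mid\alpha^*\mid\overline\alpha$$
$$\varphi::=c^=\mid c^{\neq}\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\neg\varphi\mid\langle\alpha\rangle\mid\langle\alpha=\alpha\rangle\mid\langle\alpha\neq\alpha\rangle .$$
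A path expression denotes a binary relation $[\![\alpha]\!]_G$ in the usual way. The wildcard $\_$ follows any edge, and $[\varphi]$ stays at a node satisfying $\varphi$. The tests $c^=$ and $c^{\neq}$ compare the value of a node with the constant $c$. A node satisfies $\langle\alpha\rangle$ if it has an $\alpha$-successor. It satisfies $\langle\alpha=\beta\rangle$ (resp. $\langle\alpha\neq\beta\rangle$) if it has an $\alpha$-successor and a $\beta$-successor with equal (resp. different) values. Bounded repetition is treated as an abbreviation. Expressions can be evaluated in polynomial time (Libkin, Martens, and Vrgoč 2016). An expression is *positive* if it contains neither negation nor complement.

For a finite set $R$ of expressions, $G\models R$ means that each node expression in $R$ holds at all nodes, and each path expression in $R$ holds at all pairs of nodes. We then call $G$ *consistent*, or a *model* of $R$.

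**Definition 1 (Walk constraints).** An *atom* is $a$, $a^-$, $\_$, or $[\varphi]$ for a positive node expression $\varphi$. A *walk expression* is a regular expression over atoms. A *set of walk constraints* is a finite set of walk expressions and positive node expressions.

Tests may contain intersections and data comparisons. Positive Boolean combinations of walk expressions are also covered: pass to conjunctive normal form and impose each conjunct separately. From now on, $R$ is a fixed set of walk constraints.

A *homomorphism* is a map between the nodes of two data-graphs that preserves labeled edges and data values. Structural induction gives the following.

**Lemma 2.** If a positive expression holds at a node or pair, then it holds at the image of that node or pair under any homomorphism. In particular, it remains true in every supergraph.

For each path expression $\alpha\in R$, fix a nondeterministic automaton over atoms that accepts its language and has no empty moves or useless states. Let $Q$ be the disjoint union of the state sets $Q_\alpha$, and put
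$$s=|Q|,\qquad \Delta=2s^2 .$$
In a data-graph $G$ there is a *step* from $(u,q)$ to $(v,q')$ if some transition from $q$ to $q'$ reads an atom that holds at $(u,v)$. We write $\leadsto$ for a sequence of zero or more steps.

A *demand* is a triple $d=(\alpha,x,y)$, where $\alpha\in R$ is a path expression and $x,y\in V_G$ are the *endpoints*. A *route* for $d$ is a sequence of steps from $(x,q)$ to $(y,q')$, with $q$ initial and $q'$ final in $Q_\alpha$. A route exists exactly when $(x,y)\in[\![\alpha]\!]_G$. Consecutive nodes of a route are equal or adjacent, and by Lemma 2 homomorphisms map routes to routes.

**Definition 3 (Hubs).** The *zone* $Z_G(d)$ is the set of nodes visited by some route for $d$. A *hub set* of a model $G$ is a set of nodes that meets every zone, and $\mathrm{hub}(G)$ is the least size of a hub set. The set $R$ has *bounded hubs* if $\mathrm{hub}(G)$ is bounded over all models $G$ of $R$.

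Zones depend only on the languages, and not on the chosen automata.

**Example 1.** If every path expression in $R$ has the form $\beta^*$, then any single node of a model is a hub set. The constraint $a^*(a^-)^*$ requires any two nodes to have a common descendant. A non-empty model, being finite, has a node reachable from all nodes, and this node is a hub set.

**Example 2.** Suppose that the labels $a_1,\dots,a_r$ represent the lines of $r$ carriers, and that any two stations must be connected within the network of one carrier. For two-way lines the constraint is $\bigcup_i(a_i\cup a_i^-)^*$.

Associate with each station its $r$ connected components, one per carrier. In a model these $r$-sets pairwise intersect. Every intersecting family of $r$-sets has a set $K$, of size bounded in terms of $r$, inside which any two members still meet (Calczyńska-Karłowicz 1964). One station from each component in $K$ gives a hub set. So hubs are bounded, although for $r\geq 2$ repairs need not be unique.

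For one-way lines, already $a_1^*\cup a_2^*$ has unbounded hubs. Take a path with forward $a_1$-edges and backward $a_2$-edges. It is a model, and the demand from $x$ to $x$ has zone $\{x\}$.

### 2.1 Types of preferences

We use the six preorders on the subgraphs of $G$ considered by Pardal et al. (2024). A *prioritization* is a partition $(P_1,\dots,P_\ell)$ of the facts of $G$, given with the input.

1. *Inclusion* ($\subseteq$).
2. *Prioritized inclusion* ($\subseteq_P$) compares the sets $H\cap P_i$ by inclusion at the first level where they differ.
3. *Cardinality* ($\leq$) compares $|H|$.
4. *Prioritized cardinality* ($\leq_P$) compares the vectors $(|H\cap P_i|)_i$ lexicographically.
5. *Weights* ($\leq_w$) compares total weights, for a fixed positive weight function $w$ on labels and values.
6. *Multisets* ($\preccurlyeq_{\mathcal M}$) uses a fixed partial order on labels and values. Here $H\preccurlyeq_{\mathcal M}H'$ if every symbol that occurs more often in $H$ than in $H'$ lies below one that occurs more often in $H'$ than in $H$.

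Comparisons are assumed to take polynomial time. We call criteria 3–6 the *counting criteria*.

A *$\preccurlyeq$-repair* of $G$ is a $\preccurlyeq$-maximal consistent subgraph. Every criterion strictly prefers a graph to its proper subgraphs. Hence the $\preccurlyeq$-repairs are the $\preccurlyeq$-maximal $\subseteq$-repairs. By Lemma 2, all repairs are induced subgraphs.

### 2.2 Computational problems

We study data complexity, so constraints and queries are fixed.

- *Repair existence:* given $G$, decide whether it has a non-empty $\preccurlyeq$-repair.
- *Repair checking:* given $G$ and $H$, decide whether $H$ is a $\preccurlyeq$-repair of $G$.
- *Repair computing:* given $G$, output a $\preccurlyeq$-repair.
- *CQA* for a path expression $\gamma$: given $G$ and nodes $u,v$, decide whether $(u,v)\in[\![\gamma]\!]_H$ for every $\preccurlyeq$-repair $H$.
- *Boolean CQA* for a node expression $\psi$: given $G$, decide whether $H\models\psi$ for every $\preccurlyeq$-repair $H$.

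**Complexity classes.** Deciding whether an $n$-vertex graph has an $m$-clique is W[1]-complete with parameter $m$ (Downey and Fellows 1995). We call a problem *W[1]-hard* (resp. *coW[1]-hard*) if this question (resp. its complement) reduces to it in time $f(m)\,n^{O(1)}$ for a computable $f$. Such a problem has no polynomial-time algorithm unless $\mathrm{FPT}=\mathrm{W[1]}$.

The computational lower bounds use the following assumption.

> **(F)** $\Sigma_e$ is infinite and $R$ does not contain the wildcard.

Under (F), the labels that do not occur in $R$ have no effect on consistency. We call them *free*. A constraint written for a finite alphabet fits this setting once its wildcards are expanded into unions. Five free labels will suffice, except for $\leq$ and $\leq_w$.

## 3 Complexity of preferred repairs

A *nominal* $\mathsf n_i$ is an additional atomic node expression. Given a tuple $\bar p=(p_1,\dots,p_k)$ of nodes, it holds at $p_i$ only. We write $(G,\bar p)\models\varphi$ if $\varphi$ holds at all nodes under this interpretation.

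Our structural result needs neither (F) nor a complexity assumption.

**Theorem 4.** For every set $R$ of walk constraints, the following are equivalent.

- (a) $R$ has bounded hubs.
- (b) There are $k\geq1$ and a finite set $\Phi$ of positive node expressions with $k$ nominals such that a non-empty $G$ is a model of $R$ if and only if $(G,\bar p)\models\varphi$ for some $\varphi\in\Phi$ and $\bar p\in V_G^k$.
- (c) The $\subseteq$-repairs of any $G$ can be listed in time polynomial in $|G|$.
- (d) The number of $\subseteq$-repairs of $G$ is bounded by a polynomial in $|G|$.

Clearly (c) implies (d). We prove (a)⇒(b)⇒(c) in Section 3.1 and (d)⇒(a) in Section 3.2.

### 3.1 Upper bounds / Membership

Call a set $\Phi$ *sound* if $(G,\bar p)\models\varphi$, with $\varphi\in\Phi$ and $\bar p\in V_G^k$, always implies $G\models R$. Say that $\Phi$ *captures* $G$ if such $\varphi$ and $\bar p$ exist.

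**Lemma 5.** Given $k\geq1$, one can compute in time $2^{2^{O(k)}}$ a sound set $\Phi_k$ of positive node expressions with $k$ nominals that captures every non-empty model $G$ with $\mathrm{hub}(G)\leq k$.

*Proof.* For $q\in Q$, let $\lambda_q$ be a walk expression for the words leading from an initial state to $q$. Let $\mu_q$ be one for the words leading from $q$ to a final state. For $(i,q)\in[k]\times Q$, define
$$\mathit{out}_{i,q}=\langle\lambda_q[\mathsf n_i]\rangle,\qquad \mathit{in}_{i,q}=\langle\mu_q^-[\mathsf n_i]\rangle ,$$
where $\mu_q^-$ is the reversed expression. If $R$ contains the wildcard, we allow its inverse in these expressions and in (b).

A *profile* is a pair $(O,I)$ of subsets of $[k]\times Q$. A non-empty family $\mathcal F$ of profiles is *compatible* if $O\cap I'$ meets $[k]\times Q_\alpha$ for all $(O,I),(O',I')\in\mathcal F$, not necessarily distinct, and all path expressions $\alpha\in R$. Let $\nu$ be the conjunction of the node expressions in $R$, with an empty conjunction read as $\langle\varepsilon\rangle$. For each compatible $\mathcal F$, the set $\Phi_k$ contains
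$$\varphi_{\mathcal F}=\nu\wedge\bigvee_{(O,I)\in\mathcal F}\Big(\bigwedge_{c\in O}\mathit{out}_c\wedge\bigwedge_{c\in I}\mathit{in}_c\Big).$$
There are $4^{ks}$ profiles, which gives the time bound.

Suppose that $(G,\bar p)\models\varphi_{\mathcal F}$, and let $(\alpha,x,y)$ be a demand. By compatibility, there are $i$ and $q\in Q_\alpha$ such that $x$ satisfies $\mathit{out}_{i,q}$ and $y$ satisfies $\mathit{in}_{i,q}$. Joining the two witnessing walks at $(p_i,q)$ gives a route. Thus $\Phi_k$ is sound.

Now let the entries of $\bar p$ form a hub set of a non-empty model $G$. Assign to each node the profile that records which expressions $\mathit{out}_c$ and $\mathit{in}_c$ it satisfies. Every demand has a route through some $p_i$, so these profiles form a compatible family $\mathcal F$, and $(G,\bar p)\models\varphi_{\mathcal F}$. ∎

**Lemma 6.** Let $\Phi$ be a sound set of positive node expressions with $k$ nominals that captures every non-empty $\subseteq$-repair of $G$. Then these repairs can be listed in time polynomial in $|G|^k$ and the total size of $\Phi$.

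*Proof.* For each $\varphi\in\Phi$ and $\bar p\in V_G^k$, run the deletion procedure of Abriola et al. (2023). Start with $S=V_G$, and delete nodes that fail $\varphi$ in $G[S]$ until there are none. A nominal whose node has been deleted holds nowhere. If all entries of $\bar p$ survive, put $G[S]$ on a list. Finally, add the empty graph.

By soundness, every listed graph is consistent. Suppose that a repair $H$ is captured by $\varphi$ and $\bar p$. By monotonicity, the corresponding run never deletes a node of $H$. Its output therefore contains $H$, and equals $H$ by maximality. So the repairs are exactly the maximal graphs on the list. ∎

These lemmas prove (a)⇒(b)⇒(c). Once the $\subseteq$-repairs are listed, the preferred ones are found by pairwise comparison.

**Corollary 7.** If $R$ has bounded hubs, then for all six criteria the preferred repairs can be listed in polynomial time. In particular, repair existence, checking and computing are in polynomial time.

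### 3.2 Lower bounds

A family of sets may have no small hitting set even though many of its members share a point. A large value of $\mathrm{hub}(G)$ therefore does not directly give zones with small overlap. We obtain such zones by changing the model.

**Lemma 8.** If $R$ has a model $G$ with $\mathrm{hub}(G)=k\geq1$, then it has a model $G'$ with a family of at least $k/2$ demands such that every node of $G'$ lies in at most $\Delta$ of their zones.

*Proof.* Let $X$ be a hub set of $G$ of size $k$. A *detour* is a triple $(p,q,q')\in X\times Q\times Q$. A node $u$ *lies on* this detour if
$$(p,q)\leadsto(u,q'')\leadsto(p,q')\quad\text{in $G$, for some }q''\in Q.$$

*Step 1: choosing a new hub set.* Start with $Y=\emptyset$ and all detours unmarked. While some node lies on at least $\Delta$ unmarked detours, add it to $Y$ and mark all detours on which it lies. There are $ks^2$ detours, so at the end
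$$|Y|\leq ks^2/\Delta=k/2,$$
and every node lies on fewer than $\Delta$ unmarked detours.

Choose an inclusion-minimal $X'\subseteq X$ such that $B=X'\cup Y$ is a hub set. Since $|B|\geq k$, we have $|X'|\geq k/2$. By minimality, $X'\cap Y=\emptyset$, and every $p\in X'$ has a demand $d_p$ with
$$Z_G(d_p)\cap B=\{p\}.\tag{1}$$

We claim that if a route for $d_p$ visits $(p,q)$ and later $(p,q')$, then the detour $(p,q,q')$ is unmarked. Otherwise we could replace the part between these visits by a sequence of steps through a node of $Y$. This would contradict (1).

*Step 2: gluing copies.* Take one copy $G_p$ of $G$ for each $p\in X'$, and identify the copies of each node of $B$. Call the result $G'$. The nodes of $G_p$ outside $B$ are its *private* nodes. All their neighbors belong to $G_p$. The inclusions $G_p\to G'$ and the projection $\pi:G'\to G$ are homomorphisms.

The graph $G'$ is a model. Node constraints hold by Lemma 2. Consider a demand $(\alpha,x,y)$ with $x$ in $G_p$ and $y$ in $G_{p'}$. In $G$, the demand $(\alpha,\pi x,\pi y)$ has a route through a node of $B$. Follow this route in $G_p$ up to that node, and in $G_{p'}$ afterwards.

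*Step 3: bounding the overlap.* Let $d'_p$ be the copy of $d_p$ in $G_p$. Every route for $d'_p$ projects to a route for $d_p$. By (1), the only node of $B$ that it can visit is $p$. Hence each node of $B$ lies in at most one zone $Z_{G'}(d'_p)$.

Let $u$ be a private node of $G_{p_0}$, and suppose that a route for $d'_p$ visits $u$, where $p\neq p_0$. The route starts and ends outside the private part of $G_{p_0}$, so it passes through $B$ both before and after $u$. It therefore visits some $(p,q)$, then $u$, and then some $(p,q')$. After projecting, $\pi u$ lies on the detour $(p,q,q')$, which is unmarked by Step 1.

Different nodes $p$ give different detours, so this happens for at most $\Delta-1$ of them. Counting $p_0$ as well, $u$ lies in at most $\Delta$ zones. ∎

An *$m$-gadget* consists of a model $M$, a node $z$, and demands $d_i=(\alpha_i,x_i,y_i)$ for $i\in[m]$, such that the sets $J(u)=\{i:u\in Z_M(d_i)\}$ satisfy
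$$|J(u)|\leq\Delta\ \text{ for all }u,\qquad J(x_i)=J(y_i)=\{i\},\qquad J(z)=\emptyset .$$
We allow $x_i=y_i$.

**Lemma 9.** If $R$ has unbounded hubs, then an $m$-gadget exists for every $m$.

*Proof.* Lemma 8 gives a model with at least $4\Delta(m+1)$ demands whose zones have overlap at most $\Delta$. Draw an arc from one of these demands to another if an endpoint of the first lies in the zone of the second. Every out-degree is less than $2\Delta$.

Hence every non-empty subgraph of the underlying undirected graph has a vertex of degree less than $4\Delta$, and this graph is $4\Delta$-colorable. Choose $m+1$ demands of the same color. Keep $m$ of them, and let $z$ be an endpoint of the remaining one. ∎

Given an $m$-gadget and $n\geq1$, define a data-graph $M_n$ as follows.

- Its nodes are the pairs $(u,f)$ with $u\in V_M$ and $f:J(u)\to[n]$. The node $(u,f)$ has the data value of $u$.
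- It has an $a$-edge from $(u,f)$ to $(v,g)$ if $M$ has an $a$-edge from $u$ to $v$, and $f$ and $g$ agree on $J(u)\cap J(v)$.

There are at most $|V_M|\,n^\Delta$ nodes, where the exponent does not depend on $m$. Write $x_i^b$ and $y_i^b$ for the copies of $x_i$ and $y_i$ with $f(i)=b$, and keep the name $z$ for the unique copy of $z$. For $h:[m]\to[n]$, put
$$S_h=\{(u,h|_{J(u)}):u\in V_M\}.$$

**Lemma 10.** Every $M_n[S_h]$ is consistent. If a consistent subgraph of $M_n$ contains $x_i^b$ and $y_i^c$, then $b=c$.

*Proof.* The graph $M_n[S_h]$ is isomorphic to $M$.

For the second claim, take a route for $(\alpha_i,x_i^b,y_i^c)$. Projection onto $M$ is a homomorphism, so it maps this route to a route for $d_i$. Thus $i\in J(u)$ for every node $(u,f)$ on the route. Adjacent nodes agree on their common coordinates, so $f(i)$ is constant along the route. ∎

*Proof of Theorem 4, (d)⇒(a).* Suppose that $R$ has unbounded hubs, and fix an $m$-gadget. Each $M_n[S_h]$ extends to a $\subseteq$-repair of $M_n$. By Lemma 10, no repair contains two different sets $S_h$. So $M_n$ has at least $n^m$ repairs, while $|M_n|\leq|M|\,n^{2\Delta}$. Since $m$ is arbitrary, (d) fails. ∎

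We now use the same graphs in a reduction. In all lower bounds, $w$ is the constant function $1$, and the order used for $\preccurlyeq_{\mathcal M}$ is the one given in the next proof.

**Theorem 11.** Assume (F), and let $R$ have unbounded hubs. For each counting criterion, repair checking is coW[1]-hard and repair computing is W[1]-hard.

*Proof.* Let $\Gamma$ be a simple undirected graph on $[n]$, and let $m\geq3$. Find an $m$-gadget without free labels by exhaustive search. The search terminates by Lemma 9, in time depending only on $m$. Fix five free labels $\mathsf{sel},\mathsf{yes},\mathsf{no},\mathsf{next},\mathsf{tie}$.

Let $G_1$ be $M_n$ with the following additional edges, for all $b,c\in[n]$:

- a $\mathsf{sel}$-loop at $z$, and a $\mathsf{sel}$-edge from $x_i^b$ to $y_i^b$ for each $i$;
- for $i<j$, an edge from $x_i^b$ to $x_j^c$, labeled $\mathsf{yes}$ if $bc$ is an edge of $\Gamma$ and $\mathsf{no}$ otherwise;
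- $\mathsf{next}$-edges from $z$ to $x_1^b$, from $y_i^b$ to $x_{i+1}^c$ for $i<m$, and from $y_m^b$ to $z$.

The labels $\mathsf{no}$ and $\mathsf{next}$ will be used in Section 4.

By Lemma 10, a consistent subgraph of $G_1$ has at most one $\mathsf{sel}$-edge for each $i$, and so at most $m+1$ in total. Call a consistent induced subgraph *complete* if it has $m+1$. A complete subgraph has a *selection* $h:[m]\to[n]$, such that $x_i^{h(i)}$ and $y_i^{h(i)}$ are its only copies of $x_i$ and $y_i$. It has at most $K=\binom m2$ edges labeled $\mathsf{yes}$, with equality exactly when $h$ lists an $m$-clique of $\Gamma$. Each $G_1[S_h]$ is complete with selection $h$.

Let $M^\circ$ be a fresh copy of $M$, with $z^\circ$ the copy of $z$. Add to it:

- a $\mathsf{sel}$-loop and a $\mathsf{tie}$-loop at $z^\circ$;
- a $\mathsf{sel}$-edge from $x_i$ to $y_i$ for each $i$;
- a $\mathsf{yes}$-edge from $x_i$ to $x_j$ for all $i<j$ with $(i,j)\neq(1,2)$.

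Then $M^\circ$ is consistent. Let $G_2$ be the disjoint union of $G_1$ and $M^\circ$. Since $R$ has unbounded hubs, it contains a path expression. Its models are therefore connected, and each consistent subgraph of $G_2$ lies in one of the two parts.

The *score* of a subgraph is the triple of its numbers of $\mathsf{sel}$-, $\mathsf{yes}$- and $\mathsf{tie}$-edges, ordered lexicographically. For each counting criterion we arrange that, among induced subgraphs, a higher score is strictly preferred.

- For $\leq_P$, use four levels: the $\mathsf{sel}$-edges, the $\mathsf{yes}$-edges, the $\mathsf{tie}$-edge, and all other facts.
- For $\preccurlyeq_{\mathcal M}$, put $\mathsf{sel}>\mathsf{yes}>\mathsf{tie}$ above all other symbols.
- For $\leq$ and $\leq_w$, process the labels $\mathsf{tie},\mathsf{yes},\mathsf{sel}$ in this order. If the graph currently has $N$ facts, add $N$ parallel edges with new free labels beside each edge carrying the current label. One such bundle, together with its original edge, outweighs all contributions of lower priority. The three rounds increase the size polynomially.

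The score of $M^\circ$ is $(m+1,K-1,1)$. If $\Gamma$ has no $m$-clique, every consistent subgraph of $G_1$ has a lower score, so $M^\circ$ is the only preferred repair. If $\Gamma$ has an $m$-clique, the highest score is $(m+1,K,0)$. Every preferred repair is then a complete subgraph of $G_1$ whose selection lists a clique.

Thus $M^\circ$ is a preferred repair if and only if $\Gamma$ has no $m$-clique, and any one preferred repair reveals which case holds. The construction takes time $f(m)\,n^{O(\Delta)}$, where $f$ is computable and $\Delta$ depends only on $R$. ∎

Theorem 11 does not extend to the two inclusion criteria. The constraint $\varepsilon\cup a$ has unbounded hubs, but its repairs are maximal cliques, and $\subseteq$- and $\subseteq_P$-repairs can be computed greedily.

## 4 Complexity of CQA

| Criterion | Bounded hubs: all problems | Unbounded: checking / computing | Unbounded: CQA | Unbounded: Boolean CQA |
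|---|---|---|---|---|
| $\subseteq$ | PTIME | – | – | coW[1]-hard |
| $\subseteq_P$ | PTIME | – | coW[1]-hard | coW[1]-hard |
| $\leq,\ \leq_P,\ \leq_w,\ \preccurlyeq_{\mathcal M}$ | PTIME | coW[1]-hard / W[1]-hard | coW[1]-hard | coW[1]-hard |

*Table 1: Data complexity for each fixed set of walk constraints. Lower bounds assume (F) and a suitable fixed query, weight function and order. A dash means that no general lower bound is claimed.*

### 4.1 Upper bounds / Membership

**Proposition 12.** If $R$ has bounded hubs, then CQA and Boolean CQA are in polynomial time for all six criteria and all GXPath queries, even when the query is part of the input.

*Proof.* List the preferred repairs by Corollary 7, and evaluate the query on each. ∎

### 4.2 Lower bounds

**Theorem 13.** Assume (F), and let $R$ have unbounded hubs.

1. There is a node expression $\psi$ for which Boolean CQA is coW[1]-hard under all six criteria.
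2. For each criterion other than $\subseteq$, there is a regular path query for which CQA is coW[1]-hard. For the counting criteria, the query is a single label.

*Proof.* We use the graphs from Theorem 11. Let $\sigma=\mathsf{sel}\cdot\mathsf{next}$ and
$$\psi=\neg\langle\sigma\sigma^*\cap\varepsilon\rangle\ \vee\ \langle\sigma^*\cdot\mathsf{no}\rangle .$$
A $\sigma$-cycle in $G_1$ passes through $z$ and through copies of all of $x_1,\dots,x_m$, using a $\mathsf{sel}$-edge at each. So a consistent induced subgraph $H$ has a $\sigma$-cycle exactly when it is complete. In that case the cycle visits all the selected nodes $x_i^{h(i)}$. It follows that
$$H\not\models\psi\iff H\text{ is complete and its selection lists an $m$-clique.}\tag{2}$$

*Inclusion.* Each $G_1[S_h]$ extends to a $\subseteq$-repair of $G_1$, which is complete with selection $h$. By (2), all repairs satisfy $\psi$ if and only if $\Gamma$ has no $m$-clique.

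*Prioritized inclusion.* In $G_1$, let $P_1$ consist of the $\mathsf{sel}$-edges and $P_2$ of all other facts. The $\mathsf{sel}$-edges of an incomplete repair form a proper subset of those of some $G_1[S_h]$. Hence all preferred repairs are complete. Conversely, each $G_1[S_h]$ is $\subseteq_P$-below some preferred repair, and that repair has selection $h$.

So $\psi$ works as before. Moreover, a complete subgraph has $(z,z)$ in $\sigma^*\cdot\mathsf{no}\cdot\sigma^*$ exactly when its selection does not list a clique. This pair is therefore an answer in all preferred repairs if and only if $\Gamma$ has no $m$-clique.

*Counting criteria.* Use $G_2$. If $\Gamma$ has no $m$-clique, the only preferred repair is $M^\circ$. It has no $\mathsf{next}$-edge, so it satisfies $\psi$, and it has $(z^\circ,z^\circ)$ in the query $\mathsf{tie}$. If $\Gamma$ has an $m$-clique, every preferred repair violates $\psi$ by (2) and does not contain $z^\circ$. ∎

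**Corollary 14 (Dichotomy).** Assume (F) and $\mathrm{FPT}\neq\mathrm{W[1]}$. Let $\preccurlyeq$ be any of the six criteria, with the weight function and order chosen as above. Then Boolean CQA under $R$ and $\preccurlyeq$ is in polynomial time for every fixed query if and only if $R$ has bounded hubs. The same equivalence holds for CQA when $\preccurlyeq$ is not $\subseteq$, and for repair checking and computing when $\preccurlyeq$ is a counting criterion.

## 5 Limits of the classification

One might hope for a decidable condition, or for NP-hardness on the hard side. We rule out the first and give evidence against the second. Intermediate problems are also known to occur in Grohe's setting (Bodirsky and Grohe 2008). In this section $\Sigma_e$ and $\Sigma_n$ are infinite.

The *spectrum* $\mathrm{sp}(\theta)$ of a sentence $\theta$ is the set of sizes of its non-empty finite models.

**Lemma 15.** Given a three-variable first-order sentence $\theta$ over binary relations, one can compute a set $R_\theta$ of walk constraints, without intersection or wildcard, such that
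$$\mathrm{sp}(\theta)\ \subseteq\ \{\mathrm{hub}(G):G\models R_\theta,\ G\neq\emptyset\}\ \subseteq\ \mathrm{sp}(\theta)\cup\{1\}.$$

*Proof.* By Tarski and Givant (1987), one can compute a term $\tau$, built from labels, their inverses and $\varepsilon$ by composition, union and complement, such that $\theta$ holds exactly when $\tau$ denotes the full relation. Replacing $\tau$ by $\tau\cup\overline{\varepsilon\cup\overline\varepsilon}$, we may assume that $\overline\varepsilon$ is a subterm.

Take a new label $e$, and a new label $c_t$ for each subterm of the form $\overline t$. Put $E=(e\cup e^-)^*$. Define a translation $T$ that commutes with composition and union, and satisfies
$$T(\varepsilon)=E,\qquad T(a)=EaE,\qquad T(a^-)=Ea^-E,\qquad T(\overline t)=Ec_tE .$$
Let $U$ be the star of the union of all labels involved and their inverses. With $\overline t$ ranging over the complemented subterms of $\tau$, define
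$$\mathit{bad}=\bigvee_{\overline t}\langle T(t)=T(\overline t)\rangle,\qquad W=U[\mathit{bad}]U .$$
The set $R_\theta$ consists of $T(\tau)\cup W$ and all the expressions $T(t)\cup T(\overline t)\cup W$.

Let $G$ be a non-empty model. Then $U$ relates all pairs of nodes. If some node satisfies $\mathit{bad}$, that node alone is a hub set, and $\mathrm{hub}(G)=1$.

Otherwise $W$ is empty. The relations $T(t)$ and $T(\overline t)$ then cover all pairs. They are also disjoint, since a common pair would make $\mathit{bad}$ true. Let $G/E$ be the quotient of $G$ by the equivalence relation $E$. By induction on subterms, $T(t)$ holds at a pair of nodes exactly when $t$ holds at their classes. Hence $G/E\models\theta$.

We claim that $\mathrm{hub}(G)$ is the number of classes. The language of each $T(t)$ is closed under prefixing words of $E$. A route from $x$ can thus first visit any node in the class of $x$ and return, so one node per class gives a hub set. Conversely, the demand $(T(\varepsilon)\cup T(\overline\varepsilon)\cup W,x,x)$ can be met only by words of $E$. Its zone is the class of $x$. This proves the claim, and with it the second inclusion.

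For the first inclusion, take a finite model of $\theta$. Give its elements distinct data values, add no $e$-edges, and interpret each $c_t$ as $\overline t$. The result is a model of $R_\theta$ in which $\mathit{bad}$ holds nowhere and all classes are singletons. ∎

**Theorem 16.** The following hold already for walk constraints without intersection or wildcard.

1. It is undecidable whether a given set of constraints has bounded hubs. Equivalently, it is undecidable whether its number of repairs is polynomially bounded.
2. There is a set with unbounded hubs for which none of the problems of Section 2.2 is NP-hard under polynomial-time Turing reductions, unless SAT can be solved in time $\ell^{O(\log\log\log\ell)}$ for infinitely many input lengths $\ell$.

*Proof.* (1) By Lemma 15, $R_\theta$ has bounded hubs exactly when $\mathrm{sp}(\theta)$ is finite. If $\theta$ does not use equality, elements of its models can be duplicated, so its spectrum is finite exactly when it is empty. Finite satisfiability is undecidable for equality-free $\forall\exists\forall$ sentences with unary and binary predicates (Börger, Grädel, and Gurevich 1997, Chapter 3). Unary predicates can be represented by loops.

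(2) Let $\exp(j)=2^j$, $t_0=0$ and $t_{r+1}=\exp^4(t_r)$. Let $\theta$ state the following.

- The relation $<$ is a linear order. We identify the domain with $\{0,\dots,N\}$.
- No $i$ satisfies $\mathit{bit}(i,0)$. For $x<N$, the truth values of $\mathit{bit}(i,x+1)$ and $\mathit{bit}(i,x)$ differ exactly when $\mathit{bit}(j,x)$ holds for all $j<i$.
- A unary predicate $A$ contains $N$, and every non-zero element of $A$ equals $\exp^4(j)$ for some $j\in A$.

The second item forces $\mathit{bit}$ to describe binary expansions. Thus $y=\exp(x)$ can be expressed by saying that $x$ is the only bit of $y$. By reusing variables, all three items can be written with three variables. The spectrum is $\{t_r+1:r\geq0\}$, so $R_\theta$ has unbounded hubs.

Suppose that SAT reduces to one of the problems for $R_\theta$. Consider inputs of length $\ell=\exp^3(t_r)$. For large $r$, every graph queried by the reduction has size at most $\ell^{O(1)}\leq2^\ell=t_{r+1}$. By Lemma 15, each of its consistent subgraphs has a hub set of size at most $k=t_r+1$. Lemmas 5 and 6 list its repairs in time
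$$2^{2^{O(k)}}\,\ell^{O(k)}=\ell^{O(\log\log\log\ell)} .$$
Every oracle call can be answered from such a list within the same bound. ∎

## 6 Conclusions and Future Work

For walk constraints, one property of the consistent graphs determines whether arbitrary graphs have polynomially many repairs. Under the assumptions of Corollary 14, it also determines the tractability of Boolean CQA, in the same way for all six preference criteria (Table 1). Every tractable case is a finite union of positive node constraints with a fixed number of named nodes. Unlike plain node constraints, these admit competing repairs, so preferences can be used at polynomial cost.

Three questions remain open. First, we do not classify constraints in which path intersection occurs under composition or star outside a test. Their witnesses are no longer walks, and Lemma 8 does not apply. Second, Theorem 16 uses data comparisons. For plain regular or nested regular expressions, the hub condition might be decidable, and its failure might imply coNP-hardness. Third, our lower bound for unprioritized inclusion uses a Boolean query with negation. The frontier for positive queries under that criterion, and the entries left blank in Table 1, may require different conditions.

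## References

Abriola, S.; Martinez, M. V.; Pardal, N.; Cifuentes, S.; and Pin Baque, E. 2023. On the complexity of finding set repairs for data-graphs. *J. Artif. Intell. Res.* 76:721–759.

Arenas, M.; Bertossi, L.; and Chomicki, J. 1999. Consistent query answers in inconsistent databases. In *PODS*.

Barceló, P., and Fontaine, G. 2017. On the data complexity of consistent query answering over graph databases. *J. Comput. Syst. Sci.* 88.

Bodirsky, M., and Grohe, M. 2008. Non-dichotomies in constraint satisfaction complexity. In *ICALP*.

Bodirsky, M.; Semanišinová, Ž.; and Lutz, C. 2024. The complexity of resilience problems via valued constraint satisfaction. In *LICS*. arXiv:2309.15654.

Börger, E.; Grädel, E.; and Gurevich, Y. 1997. *The Classical Decision Problem*. Springer.

Calczyńska-Karłowicz, M. 1964. Theorem on families of finite sets. *Bull. Acad. Polon. Sci.* 12.

Casteigts, A.; Komusiewicz, C.; and Morawietz, N. 2026. On the hardness of finding temporally connected subgraphs of any size. arXiv:2604.23226.

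Cohen, E.; Halperin, E.; Kaplan, H.; and Zwick, U. 2003. Reachability and distance queries via 2-hop labels. *SIAM J. Comput.* 32(5).

Downey, R. G., and Fellows, M. R. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theor. Comput. Sci.* 141.

Fagin, R.; Kimelfeld, B.; and Kolaitis, P. G. 2015. Dichotomies in the complexity of preferred repairs. In *PODS*.

Fekete, P. T.; Molontay, R.; and Varga, K. 2026. Complexity of finding color-avoiding connected components. arXiv:2610.39982.

Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54(1).

Libkin, L.; Martens, W.; and Vrgoč, D. 2016. Querying graphs with data. *J. ACM* 63(2).

Livshits, E.; Kimelfeld, B.; and Roy, S. 2020. Computing optimal repairs for functional dependencies. *ACM Trans. Database Syst.* 45(1).

Pardal, N.; Cifuentes, S.; Pin, E.; Martinez, M. V.; and Abriola, S. 2024. Computational complexity of preferred subset repairs on data-graphs. arXiv:2402.09265.

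Tarski, A., and Givant, S. 1987. *A Formalization of Set Theory without Variables*. American Mathematical Society.
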